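\documentclass[lettersize,journal]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{assmp}{Assumption}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{lemma}{Lemma}
\newcommand{\Pj}{\mathcal{P}}
\newcommand{\Sp}{\mathcal{S}}

\begin{document}

\title{A SHORT PROOF OF THE WINDOWING THEOREM FOR ONLINE RECONSTRUCTION FROM SPIKE TRAINS}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A signal encoded by convolve-then-threshold neurons can be decoded online by orthogonalizing each new spike against a window of recent spikes. The Windowing Theorem of Chattopadhyay and Banerjee states that the resulting update approaches the optimal update as the window grows, uniformly in the number of past spikes. Its hypotheses are that each spike overlaps a bounded number of its neighbors and stays at least a fixed distance from the span of all other spikes. This paper gives a short, self-contained proof under the same hypotheses, with an explicit geometric rate. Among past spikes, the orthogonalization error correlates only with the few just outside the window, so a single step of matching pursuit removes a fixed fraction of its energy. Under the same hypotheses, the error accumulated over the whole spike train is also shown to tend to zero as the window grows, relative to the norm of the input and uniformly in the length of the train.
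\end{abstract}

\section{Introduction}
\label{sec:intro}
Sensory neurons report a continuously varying stimulus through the times of their spikes. Chattopadhyay and Banerjee \cite{CB23,CB24} model this by an ensemble of kernels, each of which fires when its convolution with the input meets a threshold. Every spike then records the inner product of the input with a shifted kernel, and the optimal reconstruction is the orthogonal projection of the input onto the span of these shifted kernels. The Gram--Schmidt process computes this projection one spike at a time, but each step involves the entire past. The online decoder of \cite{CB24} uses only the last $w$ spikes. It is justified by the central result of that paper, the Windowing Theorem \cite[Theorem 4]{CB24}: under bounded overlap and a uniform independence assumption, the window needed for a given accuracy in one update does not grow with the number of spikes.

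\textbf{Related Work and Contribution:}
The only earlier proof of the theorem that we know is the original one. It partitions the past recursively into blocks and orthogonalizes the spikes backwards in time. It then compares projections onto the resulting subspaces, using three intermediate claims and a lemma on the angle between a block and the remaining spikes. We keep its outer plan, which is to show that the error in the orthogonalized spike contracts and then to pass to projections through the sine of an angle. We replace the proof of the contraction, where nearly all the work lies.

The theorem is related to the exponential decay of inverses of band matrices \cite{Demko,DMS}, which has short proofs by polynomial approximation \cite{DMS} or by a Neumann series \cite{BL}. Those proofs start from a bound on the condition number. The assumption of \cite{CB24} directly bounds only the diagonal of the inverse Gram matrix, so that route would first require a spectral bound uniform in the number of spikes. Our proof needs no such bound.

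We combine two known ideas. The first is that an energy controlled by a boundary layer decays geometrically as layers are added. This underlies localization estimates of Saint-Venant type for finite elements \cite{MP,BD}. The second comes from the analysis of matching pursuit \cite{MZ,DT}: a vector whose coefficients are controlled must correlate well with some atom, and subtracting that correlation reduces its energy. Both are carried out in full below. No result from these papers or from \cite{CB24} is used in our proofs.

The contributions of this paper are:
1) In Section \ref{windowing}, we prove the Windowing Theorem with a geometric rate. The contraction follows from the pigeonhole principle and the Pythagorean theorem, with no partition, backward orthogonalization or estimate of angles between subspaces.
2) In the same section and under the same hypotheses, we bound the error of the complete windowed reconstruction, whereas the theorem of \cite{CB24} concerns a single update.
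3) In the Appendix, which is not needed for the theorem, we sharpen the rate so that it also improves on the constant in the original proof.

\section{Coding}
\label{coding}
We recall the parts of the model of \cite{CB24} that we need. All functions belong to the real Hilbert space $\mathcal{H}=L^2(\mathbb{R})$.
\begin{enumerate}
\item The input $X$ satisfies $|X(t)|\le b$.
\item There are $m$ kernels $\Phi^1,\dots,\Phi^m$, each of unit norm and supported in $[0,\tau]$.
\item Kernel $j$ fires at time $t$ when $\int X(s)\Phi^j(t-s)\,ds$ equals the threshold
\[
T^j(t)=C+\sum_{t'}M\Big(1-\frac{t-t'}{\delta}\Big).
\]
The sum runs over the earlier firing times $t'\ge t-\delta$ of that kernel. The parameters satisfy $C,\delta>0$ and $M>2b\sqrt{\tau}$.
\end{enumerate}
The condition on $M$ is the one through which the original proof bounds the overlap of spikes \cite[Corollaries 0.1 and 0.2]{CB24}.

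\textbf{Notation:}
\begin{itemize}
\item $t_1\le\dots\le t_N$ are the firing times, and $j_i$ is the index of the kernel responsible for the $i$th firing.
\item $\phi_i(t)=\Phi^{j_i}(t_i-t)$ is called the $i$th \emph{spike}. It is a unit vector supported in $[t_i-\tau,t_i]$.
\item $\Sp(V)$ is the span of a set $V$, with $\Sp(\emptyset)=\{0\}$.
\item $\Pj_W$ is the orthogonal projection onto a subspace $W$. For a vector $v$ we write $\Pj_v=\Pj_{\Sp(\{v\})}$.
\end{itemize}

The encoder enters the argument only through the following fact.

\begin{lemma}
\label{overlapLemma}
With $d=m\lceil 2\tau/\delta\rceil$, the spikes satisfy
\begin{equation}
\label{band}
\langle\phi_i,\phi_k\rangle=0\quad\text{whenever } |i-k|>d.
\end{equation}
\end{lemma}
\textbf{Proof:}
By the Cauchy--Schwarz inequality, each convolution is at most $b\sqrt{\tau}$. For a time $\delta/2$ after a kernel fires, its threshold is at least $C+M/2>b\sqrt{\tau}$, so it cannot fire again. Hence at most $d$ firings occur in $[t_i,t_i+\tau)$. If $k-i>d$, then $t_k\ge t_i+\tau$, and the supports of $\phi_i$ and $\phi_k$ share at most one point. $\hfill\Box$

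\section{Decoding}
\label{decoding}
The optimal reconstruction $X^*$ is the signal of least norm having the same inner product as $X$ with every spike. These constraints fix the component in the span of the spikes and leave the orthogonal component free. Therefore $X^*=\Pj_{\Sp(\{\phi_1,\dots,\phi_N\})}(X)$.

For a given $n$ and an integer $w\ge0$, let
\[
W_w=\Sp(\{\phi_i : i\ge 1,\ n-w<i\le n\})
\]
be the span of the window preceding $\phi_{n+1}$. Thus $W_0=\{0\}$, and $W_w=W_n$ is the span of the whole past when $w\ge n$. Set
\begin{align*}
\phi^\perp_{n+1}&=\phi_{n+1}-\Pj_{W_n}(\phi_{n+1}),\\
\phi^\perp_{n+1,w}&=\phi_{n+1}-\Pj_{W_w}(\phi_{n+1}).
\end{align*}
The $\phi_i^\perp$ are the Gram--Schmidt vectors of the spike train, and the windowed decoder uses the $\phi^\perp_{i,w}$ in their place. The optimal and windowed reconstructions are, respectively,
\begin{equation}
\label{recons}
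X^*=\sum_{i=1}^N\Pj_{\phi_i^\perp}(X),\qquad
X^*_{N,w}=\sum_{i=1}^N\Pj_{\phi_{i,w}^\perp}(X).
\end{equation}

\section{Convergence of the Windowed Iterative Reconstruction}
\label{windowing}
The following hypothesis is Assumption 2 of \cite{CB24}.

\begin{assmp}
\label{assumption}
There is a constant $\beta<1$, independent of the number of spikes, such that $\|\Pj_{\Sp(\{\phi_k:k\ne i\})}(\phi_i)\|\le\beta$ for every $i$.
\end{assmp}

Put $\sigma=\sqrt{1-\beta^2}$. The assumption says that each spike is at distance at least $\sigma$ from the span of the others. Consequently, for all real coefficients $a_k$ and every $i$,
\begin{equation}
\label{coeff}
\sigma|a_i|\le\Big\|\sum_k a_k\phi_k\Big\|.
\end{equation}

\begin{theorem}[Windowing Theorem]
\label{windowthm}
Let $\phi_1,\dots,\phi_{n+1}$ be unit vectors satisfying Assumption \ref{assumption} and Eq. \eqref{band} for some integer $d\ge1$. Put $\rho=\sqrt{1-\sigma^2/d^2}<1$. Then for every $X\in\mathcal{H}$ and every $w\ge0$,
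\begin{equation}
\label{mainbound}
\|\Pj_{\phi^\perp_{n+1,w}}(X)-\Pj_{\phi^\perp_{n+1}}(X)\|
\le\frac{\beta}{\sigma}\,\rho^{\lfloor w/d\rfloor}\,\|X\|.
\end{equation}
In particular, for every $\epsilon>0$ there is a $w_0>0$ such that the left side is less than $\epsilon$ for all $w\ge w_0$. This $w_0$ depends only on $\epsilon$, $\beta$, $d$ and a bound on $\|X\|$, and not on $n$.
\end{theorem}

\textbf{Import and Proof Idea:}
By Lemma \ref{overlapLemma}, the spike trains of Section \ref{coding} satisfy Eq. \eqref{band} with $d$ independent of $n$, so the theorem contains \cite[Theorem 4]{CB24}. The difference $\phi^\perp_{n+1,w}-\phi^\perp_{n+1}$ is a combination of past spikes, yet it is orthogonal to all of them except possibly the $d$ just outside the window. One of these must therefore correlate well with it, and widening the window by $d$ makes that spike available. The next lemma records the gain.

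\begin{lemma}
\label{windowLemma}
With the hypotheses of Theorem \ref{windowthm}, for every $w\ge0$,
\[
\|\phi^\perp_{n+1,w}-\phi^\perp_{n+1}\|\le\beta\rho^{\lfloor w/d\rfloor}.
\]
\end{lemma}

\textbf{Proof of Lemma \ref{windowLemma}:}
Let $p=\Pj_{W_n}(\phi_{n+1})$. Since $W_w\subseteq W_n$,
\[
r_w:=\phi^\perp_{n+1,w}-\phi^\perp_{n+1}=p-\Pj_{W_w}(p).
\]
Thus $\|r_w\|$ is the distance from $p$ to $W_w$. It is nonincreasing in $w$, and $\|r_0\|=\|p\|\le\beta$. It suffices to show that $\|r_{w+d}\|\le\rho\|r_w\|$ whenever $r_w\ne0$.

Let $B=\{i\ge1: n-w-d<i\le n-w\}$, a set of at most $d$ indices. Then
\begin{equation}
\label{boundary}
\langle r_w,\phi_i\rangle=0\quad\text{for all } i\le n \text{ with } i\notin B.
\end{equation}
Indeed, such a $\phi_i$ is orthogonal to $\phi^\perp_{n+1}$ by definition. It is also orthogonal to $\phi^\perp_{n+1,w}$. For $i>n-w$ this holds by definition. For $i\le n-w-d$ it follows from Eq. \eqref{band}, because $\phi^\perp_{n+1,w}$ is a combination of spikes with indices greater than $n-w$.

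Write $r_w=\sum_{i\le n}a_i\phi_i$. By Eqs. \eqref{boundary} and \eqref{coeff},
\[
\|r_w\|^2=\sum_{i\in B}a_i\langle r_w,\phi_i\rangle
\le\frac{\|r_w\|}{\sigma}\sum_{i\in B}|\langle r_w,\phi_i\rangle|.
\]
Hence for some $k\in B$ the number $c=\langle r_w,\phi_k\rangle$ satisfies $|c|\ge\sigma\|r_w\|/d$. The vector $\Pj_{W_w}(p)+c\phi_k$ lies in $W_{w+d}$, so
\[
\|r_{w+d}\|^2\le\|r_w-c\phi_k\|^2=\|r_w\|^2-c^2\le\rho^2\|r_w\|^2,
\]
as required. $\hfill\Box$

\textbf{Proof of Theorem \ref{windowthm}:}
Let $u=\phi^\perp_{n+1}$ and $v=\phi^\perp_{n+1,w}$. Both have norm at least $\sigma$ by Eq. \eqref{coeff}. If they are parallel, there is nothing to prove. Otherwise let $\theta\in(0,\pi)$ be the angle between them. The operator $\Pj_v-\Pj_u$ vanishes on the orthogonal complement of their plane. In orthonormal coordinates on that plane, with $u$ along $(1,0)$ and $v$ along $(\cos\theta,\sin\theta)$, its matrix is
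\[
\sin\theta\begin{pmatrix}-\sin\theta&\cos\theta\\ \cos\theta&\sin\theta\end{pmatrix}.
\]
This is $\sin\theta$ times an orthogonal matrix. Since $\|u\|\sin\theta$ is the distance from $u$ to the line spanned by $v$, we get
\[
\|\Pj_v-\Pj_u\|=\sin\theta\le\|v-u\|/\sigma.
\]
Lemma \ref{windowLemma} now gives Eq. \eqref{mainbound}. For the last assertion, take $w_0=\ell d$, where $\ell\ge1$ is an integer with $\beta\rho^\ell\|X\|<\sigma\epsilon$. $\hfill\Box$

Adding the bounds \eqref{mainbound} over a whole spike train would introduce a factor $N$. This can be avoided, because the errors of distant updates are orthogonal.

\begin{corollary}
\label{totalCorollary}
Let $\phi_1,\dots,\phi_N$ be unit vectors satisfying Assumption \ref{assumption} and Eq. \eqref{band} for some integer $d\ge1$. Then for every $X\in\mathcal{H}$ and every $w\ge0$,
\[
\|X^*_{N,w}-X^*\|\le(w+d+1)\,\frac{\beta}{\sigma}\,\rho^{\lfloor w/d\rfloor}\,\|X\|.
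\]
\end{corollary}
\textbf{Proof:}
Put $\eta=\beta\rho^{\lfloor w/d\rfloor}/\sigma$ and
\[
D_i=\Pj_{\phi^\perp_{i,w}}-\Pj_{\phi^\perp_i},\qquad
E_i=\Sp(\{\phi^\perp_{i,w},\phi^\perp_i\}).
\]
The operator $D_i$ has range in $E_i$ and satisfies $D_i=D_i\Pj_{E_i}$. The hypotheses pass to initial segments of the train, so $\|D_i\|\le\eta$ by Theorem \ref{windowthm}.

Suppose $k-i>w+d$. Then $\phi_1,\dots,\phi_i$ are orthogonal to $\phi_k^\perp$ by definition and to $\phi^\perp_{k,w}$ by Eq. \eqref{band}. Hence $E_i\perp E_k$. If $I$ is the set of indices in one residue class modulo $w+d+1$, it follows that
\begin{align*}
\Big\|\sum_{i\in I}D_iX\Big\|^2&=\sum_{i\in I}\|D_i\Pj_{E_i}(X)\|^2\\
&\le\eta^2\sum_{i\in I}\|\Pj_{E_i}(X)\|^2\le\eta^2\|X\|^2.
\end{align*}
By Eq. \eqref{recons}, $X^*_{N,w}-X^*=\sum_{i=1}^N D_iX$. The triangle inequality over the $w+d+1$ classes finishes the proof. $\hfill\Box$

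\section{Conclusion}
Each hypothesis of the Windowing Theorem has a simple role in the contraction. Bounded overlap confines the correlations of the error with the past to at most $d$ spikes at the edge of the window. Assumption \ref{assumption} forces one of these correlations to be large. Together they give geometric convergence of each windowed update, and convergence of the complete reconstruction, at rates independent of the number of spikes. As in \cite{CB24}, Assumption \ref{assumption} remains a hypothesis on the spike train: we have not derived it from the encoder.

\appendix[A Sharper Rate]
\textbf{Claim:} Lemma \ref{windowLemma}, Theorem \ref{windowthm} and Corollary \ref{totalCorollary} remain true with $\rho$ replaced by
\[
\rho_*=\frac{d\beta}{\sqrt{\sigma^2+d^2\beta^2}}\le\rho.
\]

\textbf{Proof:}
Only the contraction step changes. Keep the notation of the proof of Lemma \ref{windowLemma}, with $r_w\neq0$, and use $h=\sum_{i\in B}a_i\phi_i\in W_{w+d}$ in place of the single spike $\phi_k$. Let $L=\Sp(\{\phi_i:i\le n,\ i\notin B\})$. Then $h-r_w\in L$, and $r_w\perp L$ by Eq. \eqref{boundary}, so $h=r_w+\Pj_L(h)$. Assumption \ref{assumption} and Eq. \eqref{coeff} give
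\[
\|\Pj_L(h)\|\le\beta\sum_{i\in B}|a_i|\le\frac{d\beta}{\sigma}\|r_w\|.
\]
Thus $\langle r_w,h\rangle=\|r_w\|^2$ and $0<\|h\|^2\le(1+d^2\beta^2/\sigma^2)\|r_w\|^2$. Therefore
\begin{align*}
\|r_{w+d}\|^2&\le\|r_w-\Pj_h(r_w)\|^2\\
&=\|r_w\|^2-\frac{\|r_w\|^4}{\|h\|^2}\le\rho_*^2\|r_w\|^2,
\end{align*}
which is the required contraction. $\hfill\Box$

The estimate of $\Pj_L(h)$ adapts the computation in \cite[Lemma 3]{CB24}, whose explicit bound on the constant $\beta_d$ equals $\rho_*$. With that bound, the original proof contracts the squared error by the factor $1/(2-\rho_*^2)$ for each block of at most $d$ spikes. For the same $\beta$ and $d$, the factor $\rho_*^2$ above is strictly smaller, since $x(2-x)<1$ for $0\le x<1$.

\end{document}
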